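# ChainTF: Term Frequency Vectors with Order-Optimal Privacy Loss for Lipschitz Word Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The SynTF mechanism of Weggenmann and Kerschbaum anonymizes a document by sampling words from it and replacing each with a random similar word. Its privacy loss is the output length times a per-word loss. We ask how far this loss can be lowered. We treat any two documents as adjacent and give the vocabulary an arbitrary metric. We require that the document average of each fixed 1-Lipschitz word score can be estimated with root mean square error $\alpha$.

For every finite vocabulary, we determine the optimal privacy loss up to absolute constant factors in the loss and in $\alpha$. It is a sum of two geometric terms. The first is the least $k$ such that the vocabulary, thinned to resolution $\alpha$, splits into $k$ clusters whose Talagrand $\gamma_2$ functional is at most $\alpha\sqrt k$. For Euclidean embeddings, this functional is equivalent to the Gaussian width. The second term depends only on covering radii. The lower bound holds for all mechanisms and decoders, and a sparse vector with signed entries attains it.

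It follows that word-wise substitution is order-optimal on large vocabularies without synonyms. On some exponentially large vocabularies of diameter one, however, it needs loss $\Omega(\alpha^{-4})$ where $O(\alpha^{-2})$ suffices. So does every nonnegative vector that is used directly in place of the original.

## 1 Introduction

Many text mining tasks see a document only through its term frequencies. An author who wants to stay anonymous can therefore hand over a synthetic term frequency vector and keep the text. Weggenmann and Kerschbaum [1] proposed SynTF for this purpose. It draws $n$ words from the document and passes each through the Exponential mechanism, which favors words with similar embeddings.

If one substitution has privacy loss $\ell$, the document has loss exactly $n\ell$. The experiments in [1] use $n=150$ and $\ell\approx25.4$, about 3810 in total. The authors also argue that a large loss is unavoidable: when each word has few acceptable substitutes, the parameter of the Exponential mechanism must grow logarithmically with the vocabulary.

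That argument concerns one mechanism and one word. It leaves open whether a whole document must pay this price once per output word, and how much the similarity between words can save. We answer both questions under the premise that motivates substitution, namely that the analyst treats similar words similarly.

**Contributions.**

- In Section 3, we determine the optimal loss for Lipschitz word scores on every finite metric vocabulary, up to absolute constants in loss and error (Theorem 5). The upper bound comes from ChainTF, which samples *differences between similar words* at all scales.
- In Section 3.4, we prove the matching lower bound. It uses only a bound on mutual information, so the same formula gives the optimal size of a non-private sketch. The main step shows that a vocabulary with no good clustering contains many well-separated trees, on which a signal can be hidden at all scales at once.
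- In Section 4, we compare the optimum with all word-wise mechanisms, allowing any substitution rule and any decoder. For a vocabulary of diameter $D$, the possible gain is $O((D/\alpha)^2)$, again up to constants in the error. We give an example that attains this gain, and on which a directly usable vector needs negative entries to do so.

## 2 Preliminaries

Throughout, $C$ and $c$ denote positive absolute constants, $\asymp$ denotes equality up to such constants, and $\ln_+t=\max(0,\ln t)$.

### 2.1 Documents and Word Scores

The vocabulary is a finite metric space $(V,d)$ of diameter $D>0$. For unit word vectors, one may take $d(v,v')=\sqrt{2-2\cos(v,v')}$. As in [1], a document is represented by its composition vector $\theta$, a probability distribution on $V$. We write $\mathbf 1_v$ for the document consisting of the single word $v$.

A *score* is a function $f:V\to\mathbb R$ with $|f(v)-f(v')|\le d(v,v')$. Its value on a document is $\langle\theta,f\rangle=\sum_v\theta(v)f(v)$. Such a function on a subset of $V$ extends to all of $V$ by $f(v)=\min_y\{f(y)+d(v,y)\}$. We use this extension without further mention.

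### 2.2 Differential Privacy

**Definition 1 (Privacy loss).** The privacy loss of a mechanism $\mathcal M$ is the least $\epsilon$ such that $\Pr[\mathcal M(\theta)\in E]\le e^\epsilon\Pr[\mathcal M(\theta')\in E]$ for all events $E$ and *all* pairs of documents $\theta,\theta'$.

We say that $\mathcal M$ *leaks at most* $\epsilon$ if $I(\theta;\mathcal M(\theta))\le\epsilon$ for every distribution of $\theta$. A mechanism with privacy loss $\epsilon$ leaks at most $\epsilon$, because any two of its output laws have Kullback–Leibler divergence at most $\epsilon$. The same holds for a mechanism with at most $e^\epsilon$ outputs.

### 2.3 Chaining

Fix $U\subseteq V$. For nonempty $S\subseteq U$, let
$$\gamma(S)=\min_{(T_j)}\ \max_{v\in S}\ \sum_{j\ge0}2^{j/2}\,d(v,T_j),$$
where the *nets* $T_j\subseteq U$ satisfy $|T_0|=1$ and $|T_j|\le2^{2^j}$. Up to absolute constants, this is Talagrand's functional $\gamma_2(S,d)$. It is monotone in $S$.

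**Definition 2 (Separated tree).** A separated tree in $S$ is a rooted tree whose leaves are distinct words of $S$. Each inner node $u$ has $B_u\ge2$ children and a radius $r_u>0$, subject to two conditions:

- leaves below different children of $u$ are at distance at least $r_u$;
- every inner child of $u$ has radius at most $r_u/4$.

The *depth* of the tree is the minimum, over its leaves, of $\sum_u r_u\sqrt{\ln B_u}$, where $u$ runs over the leaf's ancestors.

We use the following published results.

**Theorem 3 (Talagrand [2, Chapter 2 and Section 3.1]).**

(a) There is an absolute constant $c_0\in(0,1/3]$ such that every $S$ with $|S|\ge2$ contains a separated tree of depth at least $c_0\gamma(S)$.

(b) If $V\subset\mathbb R^s$ carries the Euclidean distance, then $\gamma(S)$ is within absolute constant factors of the Gaussian width $\mathbb E\max_{v\in S}\langle\zeta,v\rangle$, where $\zeta\sim\mathcal N(0,I_s)$.

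The trees in [2] are nested families of sets. Choosing a point in each minimal set and contracting nodes with one child gives the form in (a).

## 3 Chained Term Frequency Vectors

We first fix the task and state the optimal loss. We then describe the mechanism and prove the two bounds.

### 3.1 Usage Scenario

The author releases $Z=\mathcal M(\theta)$ without knowing the analyst's score. The analyst may process $Z$ in any way.

**Definition 4 (Error).** A mechanism has error at most $\alpha$ if some decoder $A$ satisfies
$$\mathbb E\big(A(\mathcal M(\theta),f)-\langle\theta,f\rangle\big)^2\le\alpha^2$$
for every document $\theta$ and every score $f$. We write $\epsilon^*(\alpha)$ for the infimum of the privacy losses of such mechanisms.

For example, consider a linear classifier whose word weights form a score. By Chebyshev's inequality, a document with margin $10\alpha$ keeps its label with probability at least $0.99$. The guarantee holds for each fixed score, and need not hold for all scores simultaneously.

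### 3.2 Measuring a Vocabulary

Fix $0<\alpha\le D/2$. Let $U$ be any maximal subset of $V$ with pairwise distances at least $\alpha$, and let $N=|U|$. Every word is within less than $\alpha$ of $U$, so $N\ge2$.

**Cluster term.** Let $\Gamma(k)$ be the minimum of $\max_i\gamma(S_i)$ over partitions of $U$ into at most $k$ sets $S_i$. Define
$$K=\min\{k\ge1:\Gamma(k)\le\alpha\sqrt k\}.$$
Since $\Gamma(N)=0$, we have $K\le N$.

**Mass term.** List $U$ as $x_0,\dots,x_{N-1}$ in farthest-first order [3]. That is, $x_0$ is arbitrary and $x_k$ maximizes the distance to $\{x_0,\dots,x_{k-1}\}$. Call this distance $a_k$, and put $a_N=0$. The $a_k$ are nonincreasing and have two properties:

- **(F1)** every word of $U$ is within $a_k$ of $\{x_0,\dots,x_{k-1}\}$;
- **(F2)** the words $x_0,\dots,x_k$ are pairwise at least $a_k$ apart.

Define
$$\eta_k=\ln_+\frac{a_k}{\alpha\sqrt k},\qquad H=\sum_{k=1}^{N-1}\eta_k .$$
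The letter $h$ will always range over the powers of two $1,2,4,\dots$. Since $\eta_k$ is nonincreasing and $a_k\le D$,
$$H\le\sum_{h<N}h\,\eta_h\le2H,\qquad H\le\frac{D^2}{2\alpha^2}.\tag{1}$$

**Theorem 5 (Optimal privacy loss).** For every finite metric vocabulary and every $0<\alpha\le D/2$,
$$\epsilon^*(3\alpha)\le C\,(K+H)\qquad\text{and}\qquad\epsilon^*(\alpha/120)\ge c\,(K+H).$$
The upper bound is attained by a signed vector $Z$ with at most $19K$ nonzero entries and the decoder $\langle Z,f\rangle$. The lower bound also holds for the leakage of any mechanism with error at most $\alpha/120$.

Some slack in the error is needed. If all words are at distance one, error $1/2$ costs nothing, whereas error $1/8$ costs $\Omega(\ln|V|)$ by Lemma 8 below.

Replacing $\gamma$ by an equivalent functional changes $K$ by at most a constant factor, because $\Gamma$ is nonincreasing. So by Theorem 3(b), for Euclidean embeddings we may take $K$ to be **the least $k$ such that $U$ splits into $k$ clusters of Gaussian width at most $\alpha\sqrt k$**.

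### 3.3 The ChainTF Mechanism

We write each word as a nearby anchor plus a chain of corrections. A correction at a fine scale is expensive to name, but it changes a score very little. It can therefore be sampled rarely and given a large weight. The following objects depend only on the vocabulary and on $\alpha$.

**Chains.** Put $G=\alpha\sqrt K$. Partition $U$ into at most $K$ clusters with $\gamma\le G$, and fix optimal nets for each. For $v\in U$, let $\pi_j(v)$ be a nearest point in the $j$-th net of its cluster.

Call $x_0,\dots,x_{K-1}$ the *anchors*, and let $\pi_{-1}(v)$ be an anchor nearest to $\pi_0(v)$. If $K<N$, two of $x_0,\dots,x_K$ share a cluster, so $a_K\le2G$ by (F2). This also holds if $K=N$. By (F1), $d(\pi_0(v),\pi_{-1}(v))\le2G$.

Let $J$ be the least integer with $2^J>K$. Then $d(v,\pi_J(v))\le2^{-J/2}G<\alpha$, so $\pi_J(v)=v$. The triangle inequality gives
$$\sum_{j=0}^J2^{j/2}\,d(\pi_j(v),\pi_{j-1}(v))\le2G+(1+\sqrt2)G\le5G.\tag{2}$$

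A *link* is a triple $\lambda=(j,y,y')$ with $0\le j\le J$ and $y\ne y'$ such that $(y,y')=(\pi_j(v),\pi_{j-1}(v))$ for some $v$. We call $j$ its level. There are at most $K\cdot4^{2^j}$ links of level $j$. Put
$$d_\lambda=d(y,y'),\qquad z_\lambda=\frac{2^{j/2}G}{K\,d_\lambda}\,(\mathbf 1_y-\mathbf 1_{y'}).$$

**Anchor tree.** For $h<K$, let $I_h=\{k:h\le k<\min(2h,K)\}$. For $k\in I_h$, the parent $x_k^-$ of $x_k$ is a nearest word among $x_0,\dots,x_{h-1}$. It is within $a_h$ of $x_k$. Put $\delta_h=\alpha/(\sqrt K\,a_h)$.

**Algorithm description.** A document $\theta$ is processed in two phases.

*Analysis.* Move each word to a nearest word of $U$, obtaining $\bar\theta$. Let $\theta_\lambda$ be the $\bar\theta$-mass of the words whose chain uses $\lambda$. Let $m_k$ be the $\bar\theta$-mass of the words $v$ for which $\pi_{-1}(v)$ is $x_k$ or a descendant of $x_k$. Telescoping gives
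$$\bar\theta=\mathbf 1_{x_0}+\sum_{k=1}^{K-1}m_k(\mathbf 1_{x_k}-\mathbf 1_{x_k^-})+\sum_\lambda\nu_\lambda z_\lambda,\qquad\nu_\lambda=\frac{K\,\theta_\lambda d_\lambda}{2^{j/2}G}.\tag{3}$$

*Synthesis.* All random choices are independent.

1. For each $k\in I_h$, round $m_k$ without bias to a neighboring multiple $\hat m_k$ of $\delta_h$.
2. For each level $j$, let $\Lambda_j$ be the sum of $\nu_\lambda$ over its links. Make $\lceil\Lambda_j\rceil$ draws. Each draw returns the level-$j$ link $\lambda$ with probability $\nu_\lambda/\lceil\Lambda_j\rceil$, and returns nothing with the remaining probability.
3. Form $\hat\theta=\mathbf 1_{x_0}+\sum_k\hat m_k(\mathbf 1_{x_k}-\mathbf 1_{x_k^-})+\sum_{\lambda\text{ drawn}}z_\lambda$.
4. With probability $\beta=(\alpha/(14Ka_1))^2$, output a uniform element of $\mathcal Z$, the set of all values that Step 3 can produce on any document. Otherwise output $\hat\theta$.

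### 3.4 Differential Privacy Results

#### 3.4.1 Privacy and Error of ChainTF

**Theorem 6 (Upper bound).** ChainTF has privacy loss at most $C(K+H)$ and error at most $3\alpha$. Its output has at most $19K$ nonzero entries.

*Proof.* By (2), $\sum_\lambda2^j\nu_\lambda\le5K$. The links drawn in Step 2 therefore always satisfy
$$\sum_{\lambda\text{ drawn}}2^j\le5K+\sum_{j\le J}2^j\le9K.\tag{4}$$
This proves the sparsity claim.

We next count outputs. Give each multiset of links the weight $\exp(-2\sum2^j)$, and sum the resulting geometric series. The number of multisets satisfying (4) is at most
$$e^{18K}\prod_\lambda\big(1-e^{-2^{j+1}}\big)^{-1}\le\exp\Big(18K+2K\sum_{j\ge0}(4/e^2)^{2^j}\Big)\le e^{20K}.$$

No anchor indexed by $I_h$ descends from another, so $\sum_{k\in I_h}m_k\le1$. Hence the at most $h$ nonnegative integers $\hat m_k/\delta_h$, $k\in I_h$, have sum at most $h+1/\delta_h$. The number of possibilities for them is at most
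$$\binom{2h+\lfloor1/\delta_h\rfloor}{h}\le\Big(e\big(2+\tfrac1{h\delta_h}\big)\Big)^h\le\Big(3e^{1+\eta_h}\sqrt{K/h}\Big)^h .$$
We have $\sum_{h<K}h(1+\ln(K/h))=O(K)$. With (1), this gives $\ln|\mathcal Z|\le C(K+H)$.

Every output has probability between $\beta/|\mathcal Z|$ and $1$ on every document. Since $a_1\ge\alpha$, we have $\ln(1/\beta)=2\ln(14K)+2\eta_1$. The privacy bound follows.

Now fix a score $f$. All outputs have coordinate sum one, so we may assume $f(x_0)=0$. By (3), $\mathbb E\hat\theta=\bar\theta$, and $|\langle\bar\theta-\theta,f\rangle|\le\alpha$. Step 1 contributes variance at most $\sum_h|I_h|a_h^2\delta_h^2/4\le\alpha^2/4$. Since $|\langle z_\lambda,f\rangle|\le2^{j/2}G/K$, Step 2 contributes variance at most
$$\sum_\lambda\nu_\lambda2^jG^2/K^2\le5G^2/K=5\alpha^2 .$$
Finally, $|\langle\theta,f\rangle|\le2a_1$, so by (4) every $z\in\mathcal Z$ satisfies
$$|\langle z-\theta,f\rangle|\le\sum_{h<K}a_h(1+h\delta_h)+9G+2a_1\le14Ka_1 .$$
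The uniform output in Step 4 thus adds at most $\alpha^2$ to the mean square error. The total is at most $(1+\tfrac14+5+1)\alpha^2<9\alpha^2$. ∎

#### 3.4.2 Necessity of the Mass Term

In Sections 3.4.2 and 3.4.3, $\mathcal M$ is any mechanism that leaks at most $\epsilon$, and $Z$ is its output. We begin with an elementary inequality.

**Lemma 7.** Every probability vector $q$ on $B\ge2$ points satisfies
$$\|q\|_2^2-\frac1B=\|q-\mathrm{unif}\|_2^2\le\frac{4\,\mathrm{KL}(q\,\|\,\mathrm{unif})}{\ln B}.$$

*Proof.* The divergence equals $\sum_i\psi(q_i)$, where $\psi(t)=t\ln(Bt)-t+1/B$. Both $\psi$ and $\psi'$ vanish at $1/B$, and $\psi''(t)=1/t$ is decreasing. By Taylor's formula, $\psi(t)/(t-1/B)^2$ is decreasing. On $[0,1]$ it is therefore at least $\psi(1)=\ln B-1+1/B\ge\frac14\ln B$. ∎

**Lemma 8 (Size).** If $\mathcal M$ has error at most $\alpha/4$, then $\epsilon\ge\frac1{16}\ln N$.

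*Proof.* Let $\theta=\mathbf 1_X$ with $X$ uniform on $U$. Let $f(v)=\alpha w_v/2$ on $U$, where the $w_v$ are uniform signs independent of everything else. If $q_Z$ is the posterior of $X$, the mean square error is at least
$$\tfrac{\alpha^2}4\,\mathbb E\operatorname{Var}(w_X\mid Z,w)=\tfrac{\alpha^2}4\big(1-\mathbb E\|q_Z\|_2^2\big).$$
By Lemma 7, $\frac34\le\mathbb E\|q_Z\|_2^2\le\frac12+4\epsilon/\ln N$. ∎

**Lemma 9 (Masses).** If $\mathcal M$ has error at most $\alpha/75$, then $\epsilon\ge H/2$.

*Proof.* Assume $H>0$, and let $P$ be the largest power of two with $\eta_P>0$. For $1\le k\le P$, let $h_k$ be the least power of two that is at least $k$, and put
$$\varphi_k(v)=\max\{0,\ a_{h_k}/2-d(v,x_k)\}.$$
By (F2), $\varphi_k(x_i)=0$ whenever $i\le h_k$ and $i\ne k$. Also by (F2), any signed sum of the $\varphi_k$ with a common value of $h_k$ is 1-Lipschitz. Since $\sum_{h\le P}h<2P$, the function
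$$f_w=\sum_{k=1}^Pw_k\frac{h_k}{2P}\varphi_k$$
is a score for every choice of signs $w_k$.

Let $\theta$ give independent uniform masses $t_k\in[0,1/P]$ to $x_1,\dots,x_P$, and the remaining mass to $x_0$. Put $Y_k=\frac{h_k}{2P}\langle\theta,\varphi_k\rangle$. The map $t\mapsto Y$ is linear and triangular, with diagonal entries $h_ka_{h_k}/(4P)$. The differential entropy of $Y$ is therefore $\sum_k\ln\frac{h_ka_{h_k}}{4P^2}$.

Choose the signs uniformly and independently of $\theta$. Since $\langle\theta,f_w\rangle=\sum_kw_kY_k$, the error bound gives $\sum_k\mathbb E\operatorname{Var}(Y_k\mid Z)\le(\alpha/75)^2$. By the Gaussian maximum entropy bound, the conditional entropy of $Y$ given $Z$ is at most $\frac P2\ln\frac{2\pi e\alpha^2}{75^2P}$. Subtracting,
$$\epsilon\ge I(Y;Z)\ge\sum_{k=1}^P\Big(\eta_{h_k}-\frac32\ln\frac P{h_k}+\ln\frac{75}{4\sqrt{2\pi e}}\Big).$$
The last logarithm exceeds $3/2$, and $\sum_k\ln(P/h_k)\le\sum_k\ln(P/k)\le P$. Hence $\epsilon\ge\sum_k\eta_{h_k}\ge\frac12\sum_{h\le P}h\eta_h\ge H/2$ by (1). ∎

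#### 3.4.3 Necessity of the Cluster Term

An *$(m,g)$-forest* is a family of $m$ separated trees in $U$ with three properties:

- every tree has depth at least $c_0g$;
- every root radius is at most $2g$;
- leaves of two different trees are at distance at least the larger of the two root radii.

The next lemma shows that forests are the only obstruction to clustering.

**Lemma 10 (Clusters or a forest).** Let $m\ge1$ be an integer and $g>0$. If $U$ contains no $(m,g)$-forest, then $\Gamma(7m)\le50g$.

*Proof.* Write $\mathbb B$ and $\mathbb B^\circ$ for closed and open balls in $U$. Let $\rho(v)$ be the least $r$ with $\gamma(\mathbb B(v,r))\ge g$, or $g$ if no such $r\le g$ exists. Then $0<\rho(v)\le g$ and $\gamma(\mathbb B^\circ(v,\rho(v)))<g$.

*Step 1: few centers.* Scan $U$ in order of increasing $\rho$. Keep $v$ if it is at distance at least $4\rho(v)$ from all words kept earlier. Let $\mathcal Y$ be the resulting set. Distinct $y,y'\in\mathcal Y$ satisfy $d(y,y')\ge4\max(\rho(y),\rho(y'))$, and every $v\in U$ is within $4\rho(v)$ of $\mathcal Y$.

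If $\rho(y)<g$, then Theorem 3(a) gives a tree of depth at least $c_0g$ in $\mathbb B(y,\rho(y))$. Its root radius is at most $2\rho(y)$. Two such balls are at distance at least $2\max(\rho(y),\rho(y'))$. So $m$ such centers would give a forest.

The centers with $\rho(y)=g$ are pairwise at least $4g$ apart. Any $2m$ of them would give a forest of two-leaf trees with radius $g$. Hence $|\mathcal Y|<3m$.

*Step 2: a cover of small weight.* Scan $U$ in order of decreasing $\rho$. Keep $v$ unless it lies in $\mathbb B^\circ(x,\rho(x))$ for an earlier kept $x$. For the resulting set $\mathcal X$, these open balls cover $U$, and distinct $x,x'\in\mathcal X$ satisfy $d(x,x')\ge\max(\rho(x),\rho(x'))$. Give $x$ the weight
$$p_x=\exp(-g^2/\rho(x)^2)\le1/e .$$

We claim that $\sum_xp_x<m+1$. For $l\ge0$, consider the words of $\mathcal X$ with $2^{-l-1}g<\rho(x)\le2^{-l}g$. Each has weight at most $e^{-4^l}$. Split them into as many sets of size $\lceil e^{4^l/2}\rceil$ as possible. Each full set has weight at most one, and the leftovers from all $l$ have total weight at most $\sum_le^{-4^l/2}<1$.

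Each full set forms the leaves of a one-level tree with radius $2^{-l-1}g$ and depth at least $g/(2\sqrt2)\ge c_0g$. The separation of $\mathcal X$ shows that any $m$ of these trees form a forest. So there are fewer than $m$ full sets, which proves the claim.

*Step 3: clusters.* Assign each $x\in\mathcal X$ to some $y\in\mathcal Y$ within distance $4\rho(x)$. For each $y$, pack its words greedily into groups of weight at most one. Every group but the last has weight above $1/2$. There are thus at most $3m+2(m+1)\le7m$ groups in total.

Fix a group with center $y$, and let $S$ be the union of its balls $\mathbb B^\circ(x,\rho(x))$. Let $(T^x_j)$ be optimal nets for these balls. Set $T_0=T_1=\{y\}$ and, for $j\ge2$,
$$T_j=\{y\}\cup\bigcup\big\{T^x_{j-2}:\ x\text{ in the group},\ p_x\ge2^{-2^{j-2}}\big\}.$$
At most $2^{2^{j-2}}$ words $x$ qualify, so $|T_j|\le1+2^{2^{j-1}}\le2^{2^j}$.

Take $v\in\mathbb B^\circ(x,\rho(x))$, and let $j_x$ be the first index at which $x$ qualifies. Since $p_x<1/2$, we have $j_x\ge3$. Minimality gives $2^{j_x-3}\ln2<g^2/\rho(x)^2$, so $2^{j_x/2}<3.4\,g/\rho(x)$. Using $d(v,y)\le5\rho(x)$ for the early levels,
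$$\sum_j2^{j/2}d(v,T_j)\le\frac{5\rho(x)\,2^{j_x/2}}{\sqrt2-1}+\sum_{j\ge j_x}2^{j/2}d(v,T^x_{j-2})\le42g+2g .$$
Thus at most $7m$ sets with $\gamma\le50g$ cover $U$. By monotonicity we may shrink them to a partition. ∎

We now show that a forest forces a large error. The document takes one random leaf from each tree, and the score is slightly biased along the paths to those leaves. A bias of order $\sqrt{\ln B_u}$ at node $u$ makes every node equally informative per nat of leakage. The author then gains nothing by concentrating on one scale.

**Lemma 11 (Forests are hard).** Suppose $\epsilon\ge\frac1{16}\ln N$, and let $m=\lceil(400/c_0)^2\epsilon\rceil$. If $U$ contains an $(m,g)$-forest, then $\mathcal M$ cannot have error at most $c_0g/(960\sqrt\epsilon)$.

*Proof.* *Documents and scores.* At every inner node $u$, choose a child $\xi_u$ uniformly and independently. Following these choices from the roots gives $m$ leaves. Let $\theta$ be uniform on them.

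Given sign vectors $w_u\in\{\pm1\}^{B_u}$, define for each leaf $v$
$$f_w(v)=\frac13\sum_{u\text{ above }v}r_u\,w_{u,i(u,v)},$$
where $i(u,v)$ is the child of $u$ that leads to $v$. If the paths to two leaves split at $u$, their values differ by at most $\frac13\cdot2\cdot\frac43r_u\le r_u$. For leaves of different trees, the same bound holds with the larger root radius. So $f_w$ is a score.

We consider two laws for $w$. Under $\mathbb P_0$, it is uniform and independent of $\xi$. Under $\mathbb P_1$, the $w_u$ are independent given $\xi$, with densities
$$1+b_u(w_{u,\xi_u}-\bar w_u),\qquad b_u=\sqrt{\frac{\ln B_u}{64\epsilon}}\le\frac12,$$
relative to the uniform law. Here $\bar w_u$ is the average of the entries of $w_u$. Under both laws, $Z=\mathcal M(\theta)$ is independent of $w$ given $\xi$.

*The analyst cannot distinguish the laws.* Under $\mathbb P_1$, the pairs $(\xi_u,w_u)$ are independent and each $w_u$ is marginally uniform. Hence the divergence of the $\mathbb P_1$-law of $(Z,w)$ from its $\mathbb P_0$-law is $I(Z;w)$, computed under $\mathbb P_1$.

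Order the inner nodes. If $\xi_u$ has posterior $q$ given $(Z,\xi_{<u})$, then $w_u$ has conditional density $1+b_u\sum_i(q_i-1/B_u)w_{u,i}$. Bounding its divergence from the uniform law by the $\chi^2$-divergence and applying Lemma 7, we get at most
$$b_u^2\|q-\mathrm{unif}\|_2^2\le\frac{\mathrm{KL}(q\,\|\,\mathrm{unif})}{16\epsilon}.$$
The chain rule and data processing now give
$$I(Z;w)=\sum_uI(Z,w_{<u};w_u)\le\sum_uI(Z,\xi_{<u};w_u)\le\frac1{16\epsilon}\sum_uI(Z,\xi_{<u};\xi_u)=\frac{I(Z;\xi)}{16\epsilon}\le\frac1{16}.$$
By Pinsker's inequality, the two laws of $(Z,w)$ are within total variation distance $1/5$.

*An accurate decoder would distinguish them.* Let $\tau=\langle\theta,f_w\rangle$, and condition on $\xi$. Under $\mathbb P_0$, $\tau$ has mean zero. Under $\mathbb P_1$, each $w_{u,\xi_u}$ has mean $b_u(1-1/B_u)\ge b_u/2$. By the depth bound, $\tau$ then has mean at least
$$\Delta=\frac{c_0g}{48\sqrt\epsilon}.$$
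Under either law, its variance is at most $\frac1{9m}\cdot\frac{16}{15}(2g)^2\le\frac{g^2}{2m}$. By Chebyshev's inequality and the choice of $m$, it deviates from its mean by $\Delta/3$ or more with probability below $0.07$.

Suppose the error is at most $\Delta/20$. Then the decoder misses $\tau$ by $\Delta/6$ or more with probability at most $0.09$. The event $A(Z,f_w)>\Delta/2$ therefore has probability at most $0.16$ under $\mathbb P_0$ and at least $0.84$ under $\mathbb P_1$. This contradicts the total variation bound. ∎

*Proof of Theorem 5.* The upper bound is Theorem 6. Suppose $\mathcal M$ leaks at most $\epsilon$ and has error at most $\alpha/120$. Lemmas 8 and 9 give $\epsilon\ge\frac1{16}\ln N$ and $\epsilon\ge H/2$.

Take $m$ as in Lemma 11 and $g=\alpha\sqrt m/50$. Then $c_0g/(960\sqrt\epsilon)\ge\alpha/120$, so there is no $(m,g)$-forest. Lemma 10 yields $\Gamma(7m)\le\alpha\sqrt m$, and hence $K\le7m$. Since $\epsilon\ge\frac1{16}\ln2$, we have $m\le C\epsilon$. ∎

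Since $\ln|\mathcal Z|\le C(K+H)$, the same two bounds hold for the number of bits in a non-private randomized sketch of $\theta$.

## 4 Evaluation

Our evaluation is analytical. We first bound the loss of all mechanisms that share the architecture of SynTF, and then compare it with Theorem 5. We write $M=(D/\alpha)^2$.

### 4.1 Word-Wise Mechanisms

A *word-wise mechanism* draws $n$ independent words from $\theta$. It passes each independently through a fixed channel $\Pi$ with privacy loss $\ell$, and releases the results or their counts. Its loss is exactly $n\ell$, as single-word documents show [1, Section 3.4.2]. This class contains SynTF with every rating function.

**Theorem 12 (Word-wise loss).** Let $0<\alpha\le D/2$. Every word-wise mechanism with error at most $\alpha/16$ has
$$n\ell\ge cM\ln(2+N/M).$$
Some word-wise mechanism has error at most $2\alpha$ and loss $\lceil M\rceil\ln(N+1)$.

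*Proof.* Suppose $\langle\theta_1-\theta_0,f\rangle=\alpha/2$. Thresholding the decoder distinguishes these documents with error probability at most $1/16$ on each side. Pinsker's inequality then gives
$$n\,\chi^2(\theta_1\Pi\,\|\,\theta_0\Pi)\ge1.\tag{5}$$
We apply this twice.

First, take $v,v'$ at distance $D$ and $f=d(\cdot,v')$. Let $\theta_0$ be uniform on $\{v,v'\}$, and let $\theta_1=\theta_0+\frac\alpha D(\mathbf 1_v-\theta_0)$. The likelihood ratio of the row $\Pi_v$ to $\theta_0\Pi$ is at most $\min(2,e^\ell)$. The divergence in (5) is therefore at most $\min(1,e^\ell-1)/M$. It follows that $n\ge M$ and $n\ell\ge M\ln2$.

Second, form $N'=\lfloor N/2\rfloor$ disjoint pairs $(v_i,v_i')$ in $U$, and let $\theta_0$ be uniform on their words. For signs $w_i$, put
$$\theta_1=\theta_0+\frac1{2N'}\sum_iw_i(\mathbf 1_{v_i}-\mathbf 1_{v_i'}),\qquad f(v_i)=-f(v_i')=\frac{\alpha w_i}2 .$$
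Every row satisfies $\chi^2(\Pi_v\,\|\,\theta_0\Pi)\le e^\ell-1$. Averaging over uniform signs cancels the cross terms, so the divergence in (5) has mean at most $(e^\ell-1)/N'$. Hence $n\ell e^\ell\ge n(e^\ell-1)\ge N/3$.

Put $R=N/M$. If $R\le1$, the first bound suffices. If $R>1$ and $e^\ell\ge\sqrt R$, then $n\ell\ge\frac12M\ln R$. If $R>1$ and $e^\ell<\sqrt R$, then $n\ell\ge\frac13M\sqrt R\ge\frac13M\ln R$. Together with $n\ell\ge M\ln2$, this proves the lower bound.

For the upper bound, round each sampled word to $U$. Keep it with probability $1/2$, and otherwise replace it by a uniform word of $U$. This channel has $\ell=\ln(N+1)$. For an output word $y$, the estimate $2f(y)-\frac1N\sum_{v\in U}f(v)$ has bias at most $\alpha$ and variance at most $D^2$. Average $n=\lceil M\rceil$ such estimates. ∎

By Lemma 8, the loss in the second part is at most $CM\epsilon^*(\alpha/4)$. Up to constants in the error, no mechanism therefore improves on the best word-wise one by more than a factor $O(M)$.

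### 4.2 Discussion of Results

The table gives the order of the loss as $\alpha\to0$ on two vocabularies.

| Vocabulary | Optimal | Best word-wise |
|---|---|---|
| $L\ge\alpha^{-3}$ words at mutual distance 1 | $\alpha^{-2}\ln L$ | $\alpha^{-2}\ln L$ |
| Grid of spacing $o(\alpha)$ in $[0,1]^s$, fixed $s\ge3$ | $\alpha^{-2s/(s+2)}$ | $\alpha^{-2}\ln(1/\alpha)$ |

In the first row, $\Gamma(k)\asymp\sqrt{\ln\lceil L/k\rceil}$. So $K\asymp\alpha^{-2}\ln L$, which dominates $H$ by (1). Without synonyms, a logarithmic price for each of $\alpha^{-2}$ words is unavoidable for every mechanism.

In the second row, constants depend on $s$. Volume comparison gives $N\asymp\alpha^{-s}$ and $a_k=O(k^{-1/s})$, with equality of order for $k$ up to a constant fraction of $N$. Cutting the cube into subcubes gives $\Gamma(k)=O(k^{-1/s})$, and (F2) gives $\Gamma(k)\ge a_k/2$. So $K\asymp\alpha^{-2s/(s+2)}$ and $H=O(K)$. Here word similarity yields a polynomial saving that no word-wise mechanism can obtain.

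### 4.3 Comparison with Nonnegative Vectors

ChainTF outputs negative entries. The next example shows that this cannot be avoided if the output is to be used directly. With $B=\lfloor e^M\rfloor$, it also shows that the factor $M$ from Section 4.1 is attained.

**Theorem 13 (Separation).** Let $M\ge4$ and $3\le B\le e^M$ be integers, and let $\alpha=M^{-1/2}$. Let $V$ consist of $M$ topics with $B$ words each. Distinct words are at distance $\alpha$ within a topic and at distance $1$ across topics. At error $\alpha/16$:

(a) ChainTF has loss $O(M)$.

(b) Every word-wise mechanism, with any decoder, has loss $\Omega(M\ln B)$.

(c) Every mechanism that outputs a probability vector $Z$ on $V$, decoded as $\langle Z,f\rangle$, has loss at least $\frac1{40}M\ln B$.

*Proof.* For (a), run ChainTF with parameter $\alpha/48$. Taking the topics as clusters gives $\Gamma(M)\le C\alpha\sqrt{\ln B}\le C$. Hence $K=O(M)$, and $H=O(M)$ by (1). Part (b) is Theorem 12 with $N=MB$.

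For (c), we only use that the error is at most $\alpha/4$. Choose independently a uniform word $X_i$ in each topic $i$, and let $\theta$ be uniform on these words. The score that is $0$ on them and $\alpha$ elsewhere gives $\mathbb E\sum_iZ(X_i)\ge3/4$.

Let $Z_i$ be the mass that $Z$ gives to topic $i$. Consider the scores equal to $w_i/2$ on topic $i$, for independent uniform signs $w_i$. They give $\mathbb E\sum_i(Z_i-1/M)^2\le1/(4M)$. Since $Z$ is nonnegative,
$$\mathbb E\|Z\|_2^2\le\mathbb E\sum_iZ_i^2\le\frac5{4M}.$$

Let $q_i$ be the posterior of $X_i$ given $Z$. By Cauchy–Schwarz,
$$\frac9{16}\le\Big(\mathbb E\sum_i\langle Z,q_i\rangle\Big)^2\le\frac5{4M}\,\mathbb E\sum_i\|q_i\|_2^2 .$$
Independence gives $\sum_iI(X_i;Z)\le\epsilon$. Lemma 7 therefore yields $0.45M\le M/B+4\epsilon/\ln B$, and the claim follows from $B\ge3$. ∎

## 5 Related Work

**Private text release.** After SynTF [1], Fernandes, Dras and McIver [4] and Feyisetan et al. [5] perturbed word embeddings under metric privacy, which protects distant documents less. Mattern, Weggenmann and Kerschbaum [6] pointed out that word-level mechanisms have a budget linear in the text length. We keep the adjacency of [1] and optimize over all mechanisms.

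**Private sampling.** Park, Asoodeh and Lee [7] found optimal locally private samplers for a single sample. Asoodeh [8] showed that dependence between samples can greatly reduce the loss. These works measure utility by total variation or other $f$-divergences, which ignore word similarity. Mixing with a fixed distribution, as in our Step 4, is a standard device that both use.

**Distributed estimation.** The closest work that we know is by Gopalan, Meka, Raghavendra, Singhal and Wigderson [9], who study the communication needed to estimate expectations. Their one-way bound $\Omega(b/\alpha^2)$ for the inner product on $b$-bit strings essentially contains the first row of our table in communication form, and we do not claim that row as new. They also give spectral and discrepancy bounds for general functions, and tight bounds for several specific ones. To our knowledge, no earlier work characterizes Lipschitz scores on arbitrary metric spaces, for either privacy or sketching.

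**Geometry and privacy.** Błasiok, Bun, Nikolov and Steinke [10] use chaining to release query answers aggregated over many people. Boedihardjo, Strohmer and Vershynin [11] describe the tradeoff for metric privacy through packing numbers. For measures they use Wasserstein error, which controls all scores simultaneously and leads to different rates.

**Techniques.** Chaining and separated trees are from Talagrand's theory [2]. Sampling fine corrections rarely is the idea of multilevel and randomized multilevel Monte Carlo [12, 13]. The exponent in our grid example matches Bakhvalov's rate for randomized integration [14]. The chain rule step in Lemma 11 is the usual tensorization of strong data processing inequalities, which Hadar, Liu, Polyanskiy and Shayevitz [15] applied to correlation estimation. The $\chi^2$ bounds in Theorem 12 follow standard arguments for local privacy [16]. Our additions are the cluster functional $\Gamma$, the dichotomy of Lemma 10, and the multiscale hard instances that match the mechanism.

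## 6 Conclusion

For Lipschitz word scores, the privacy loss needed to release a document is $K+H$, up to absolute constants in loss and error. On large vocabularies without synonyms, this confirms the logarithmic per-word price suggested in [1], now for all mechanisms. When words have structure, the loss of the SynTF architecture can be reduced by a factor as large as $(D/\alpha)^2$ in order, and by no more.

Our constants are large, and we claim no numerical improvement at the parameters of [1]. We have not analyzed the time needed to compute the clusters and nets or to sample from $\mathcal Z$, and we have not tested resistance to authorship attribution experimentally. It remains open to characterize the optimal loss of nonnegative vectors on every vocabulary.
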